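\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[boxed,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\hJ}{\hat J}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-free complexity of Hermite kernel\\ trust-region methods beyond the native space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hermite kernel trust-region method interpolates the observed values and gradients of an objective function and trusts the interpolant where the Power function is small. Its convergence theory requires the objective to lie in the native space of the kernel, and the algorithm uses the native norm. We remove both requirements. With the Mat\'ern kernel of smoothness $\nu=2$, a norm-free version of the method finds a $\tau$-stationary point of any lower bounded function with Lipschitz gradient in $O(\tau^{-2}\log^2(1/\tau))$ evaluations. The constant does not depend on the dimension, and up to the logarithm no algorithm does better. All data are kept and their geometry is never corrected. We obtain polynomial dimension-free bounds for all $1<\nu<3$, also with convex constraints. The main tool is an interpolation theorem: on $n$ arbitrary points in any dimension, the Hermite interpolant of a function of H\"older order $\gamma\in(\nu,3)$ has squared native norm $O(n\log^\nu n)$. This order is exact. The threshold $3$ is exact as well, since for $\nu>3$ the squared norm can reach $n^{7/6}$ for infinitely smooth functions.
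\end{abstract}

\section{Introduction}

We study the problem
\begin{align}
\min_{\mu\in\cP}J(\mu)
\end{align}
on a closed convex set $\cP\subseteq\R^p$, where the cost is dominated by evaluations of $J$ and $\nabla J$. This is the usual situation when each evaluation involves solving a partial differential equation. It is then natural to build a surrogate from every evaluation made so far, and to let the accuracy of that surrogate decide how far the next step may go.

Ullmann, Ehring, Herkert and Haasdonk \cite{UEHH} realized this idea in the Hermite kernel trust-region (HKTR) algorithm. Following the error-aware methods of model order reduction \cite{Keil,YM}, they define the trust-region (TR) through the bound
\begin{align}\label{eq:classical}
|J(\mu)-\hJ(\mu)|\le\|J\|_{\Hk}\,P(\mu).
\end{align}
Here $\hJ$ is the Hermite kernel interpolant, $P$ is the Power function and $\Hk$ is the native space of the kernel $k$. They prove convergence to stationarity, without a rate, if $J\in\Hk$, the radii stay bounded away from zero and a decrease condition holds in every iteration.

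The hypothesis $J\in\Hk$ becomes more restrictive as the dimension grows. For the Mat\'ern kernel of smoothness $\nu$ it asks for $\nu+p/2$ square integrable derivatives. Moreover, $\|J\|_{\Hk}$ has to be estimated from additional evaluations, which is a problem in its own right \cite{WTF}. Classical TR methods need only a Lipschitz gradient. The question of this work is whether the kernel method can be trusted on that same class, where \eqref{eq:classical} is void.

Existing theory does not answer it. General TR results assume that the model Hessians are bounded or grow at most linearly \cite{CGT,Powell}. The radial basis function method of Wild and Shoemaker \cite{WS} secures such bounds by interpolating on a selected subset of points with controlled geometry. The noise-free guarantees for local Bayesian optimization in \cite{LBO,WKGG} assume a native objective and sample batches of points to reduce the gradient error. In approximation theory, the results on interpolation outside the native space hold in a fixed dimension and rely on quasi-uniform points or on the mesh ratio \cite{EVH,HRW,KWTOS,NWW}. The iterates of an optimization method are far from quasi-uniform.

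Our contributions are the following.
\begin{enumerate}
\item We bound the number of evaluations of a norm-free HKTR algorithm under H\"older assumptions on $J$ alone, with constants independent of $p$ (Theorem \ref{thm:main}). Nothing is assumed about the radii, the surrogates or the position of the points. For $\nu=2$ and Lipschitz gradients, the bound matches the lower bound for all algorithms \cite{CDHS} up to a factor $\log^2(1/\tau)$.
\item We bound the native norm of the Hermite interpolant of a H\"older function on an arbitrary finite set, again independently of $p$ (Theorem \ref{thm:norm}). This estimate takes the place of \eqref{eq:classical}.
\item We show that its order $n\log^\nu n$ is exact and that nearly linear growth breaks down precisely beyond $\nu=3$ (Theorems \ref{thm:code} and \ref{thm:three}).
\end{enumerate}

Several ingredients have precedents. Charging prediction errors to a Hilbert norm is the mechanism behind least-change secant methods \cite{BDM}, and the idea that failed steps repair a model appears in \cite{ST}. The rank argument in Lemma \ref{lem:compress} extends an inequality of Vyb\'iral \cite{Vyb}, which in our language treats the values of a constant function. Writing functions as quadratic forms in Gaussian features goes back to Berezin \cite{Ber}.

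Section \ref{sec:kernel} contains the interpolation estimates. Section \ref{sec:tr} formulates and analyzes the algorithm. Section \ref{sec:examples} gives the extremal examples and Section \ref{sec:conclusion} concludes. Theorem \ref{thm:norm} is proved in Appendix \ref{app}.

\section{Hermite kernel interpolation beyond the native space}\label{sec:kernel}

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of operators and multilinear forms. Fix a shape parameter $\varepsilon>0$ and a smoothness $\nu>1$. The Mat\'ern kernel on $\R^p$ is
\begin{align}\label{eq:matern}
k(x,y)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\varepsilon\|x-y\|)^\nu K_\nu(\varepsilon\|x-y\|)=\int_0^\infty G_t(x,y)\,w(t)\,dt,
\end{align}
where
\[
G_t(x,y):=e^{-\|x-y\|^2/t},\qquad w(t):=\frac{(\varepsilon^2/4)^\nu}{\Gamma(\nu)}\,t^{\nu-1}e^{-\varepsilon^2t/4}.
\]
The probability density $w$ does not depend on $p$. Up to a constant factor, $\nu=5/2$ gives the quadratic Mat\'ern kernel used in \cite{UEHH}. Let $\Hk$ be the native space on $\R^p$.

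We recall some standard facts \cite[Chapter 16]{Wen}. Let $X\subset\R^p$ be finite and let $f$ be differentiable on $X$. The Hermite interpolant $s_Xf$ is the element of $\Hk$ of least norm with the same values and gradients as $f$ on $X$. It exists whether or not $f\in\Hk$, and it is orthogonal to
\[
\mathcal Z_X:=\{g\in\Hk \mid g(x)=0,\ \nabla g(x)=0\text{ for all }x\in X\}.
\]
The Power function $P_X(y):=\sup\{|g(y)| \mid g\in\mathcal Z_X,\ \|g\|_{\Hk}\le1\}$ is uniformly continuous.

A \emph{data functional} on $X$ has the form $\lambda(f)=\sum_{x\in X}(a_xf(x)+v_x\cdot\nabla f(x))$. Let $\|\lambda\|_t^2$ and $\|\lambda\|_k^2$ be the numbers obtained by applying $\lambda$ to both arguments of $G_t$ and of $k$. Then $\|\lambda\|_k$ is the dual norm of $\lambda$ on $\Hk$, and
\begin{align}\label{eq:dual}
\|\lambda\|_k^2=\int_0^\infty\|\lambda\|_t^2\,w(t)\,dt,\qquad
\|s_Xf\|_{\Hk}=\sup_{\lambda\ne0}\frac{|\lambda(f)|}{\|\lambda\|_k},
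\end{align}
where the supremum runs over the data functionals on $X$. Throughout we put
\[
b:=\min\{\nu,2\}-1\in(0,1].
\]

\begin{lemma}(Growth away from the data)\label{lem:power}\\
There is $C=C(\nu,\varepsilon)$ such that, for $g\in\mathcal Z_X$ and $q:=\dist(y,X)\in(0,1]$,
\[
\|\nabla g(y)\|\le Cq^b\sqrt{\log(e/q)}\,\|g\|_{\Hk},\qquad P_X(y)\le Cq^{1+b}\sqrt{\log(e/q)}.
\]
\end{lemma}

\begin{proof}
Let $x\in X$ be nearest to $y$, let $u$ be a unit vector and put $\lambda(g):=u\cdot(\nabla g(y)-\nabla g(x))$. Differentiating $G_t$ gives
\[
\|\lambda\|_t^2=\frac4t\Big(1-e^{-q^2/t}+\frac{2(u\cdot(y-x))^2}{t}e^{-q^2/t}\Big)\le\frac{12}{t}\min\{1,q^2/t\}.
\]
Integration against $w$ yields $\|\lambda\|_k^2\le Cq^{2b}\log(e/q)$, which is the first claim. The second follows by integrating the first along the segment from $x$ to $y$.
\end{proof}

\begin{definition}(H\"older bounds)\\
Let $\gamma\in(1,3)$ and $r:=\lceil\gamma\rceil-1$. Let $f$ be $r$ times continuously differentiable near a convex set $\Omega\subseteq\R^p$. For $A\subseteq\Omega$ put
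\[
\|f\|_{\gamma,A}:=\max\bigg\{\sup_{x\in A,\ 0\le j\le r}\|D^jf(x)\|,\ \sup_{x\ne y\in\Omega}\frac{\|D^rf(x)-D^rf(y)\|}{\|x-y\|^{\gamma-r}}\bigg\}.
\]
\end{definition}

Thus $\gamma=2$ means a Lipschitz gradient. Derivatives are measured in operator norm, so no factor depending on $p$ is hidden in this definition. For $x\in X$ let $d_X(x):=\min\{1,\dist(x,X\setminus\{x\})\}$.

\begin{theorem}(Native norm of the Hermite interpolant)\label{thm:norm}\\
Let $\nu>1$ and $\gamma\in(1,3)$. There is $C=C(\nu,\gamma,\varepsilon)$ such that for every $p$, every convex $\Omega\subseteq\R^p$, every set $X\subseteq\Omega$ of $n$ points and every $f$ as above,
\[
\|s_Xf\|_{\Hk}^2\le C\,\|f\|_{\gamma,X}^2\,(\log 2n)^\nu\sum_{x\in X}\Psi(d_X(x)),\qquad
\Psi(d):=\begin{cases}1&\text{if }\gamma>\nu,\\ \log(e/d)&\text{if }\gamma=\nu,\\ d^{-2(\nu-\gamma)}&\text{if }\gamma<\nu.\end{cases}
\]
\end{theorem}

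\begin{proof}
See Appendix \ref{app}.
\end{proof}

To see how this replaces \eqref{eq:classical}, let $x_1,\dots,x_n$ be any distinct points and $X_i:=\{x_1,\dots,x_i\}$. The increment $s_{X_{i+1}}f-s_{X_i}f$ lies in $\mathcal Z_{X_i}$. For $\gamma>\nu$, orthogonality and Theorem \ref{thm:norm} give
\[
\frac1n\sum_{i=1}^{n-1}\frac{|f(x_{i+1})-s_{X_i}f(x_{i+1})|^2}{P_{X_i}(x_{i+1})^2}\le\frac{\|s_{X_n}f\|_{\Hk}^2}{n}\le C\|f\|_{\gamma,X_n}^2(\log2n)^\nu.
\]
So the Power function remains an error bound \emph{in the mean}, along every sequence of points and in every dimension.

\section{Hermite kernel trust-region algorithm}\label{sec:tr}

We now use the notation of optimization and take $\Omega=\cP$. With the Euclidean projection $\Pi_\cP$, stationarity of a function $F$ is measured by
\[
\chi_F(\mu):=\|\mu-\Pi_\cP(\mu-\nabla F(\mu))\|.
\]
For $\cP=\R^p$ this is $\|\nabla F(\mu)\|$. Since $\Pi_\cP$ is nonexpansive,
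\begin{align}\label{eq:chi}
|\chi_F(\mu)-\chi_{\tilde F}(\mu)|\le\|\nabla F(\mu)-\nabla\tilde F(\mu)\|.
\end{align}

\subsection{Assumption on the optimization problem}

\begin{assumption}\label{ass}
The set $\cP\subseteq\R^p$ is closed and convex, and $\mu^{(0)}\in\cP$. There are $\gamma\in(1,3)$ and $B<\infty$ such that $\|J\|_{\gamma,\mathcal L}\le B$, where $\mathcal L:=\{\mu\in\cP\mid J(\mu)\le J(\mu^{(0)})\}$.
\end{assumption}

For $\cP=\R^p$ and $\gamma\le2$ this holds whenever $J$ is bounded below and $\nabla J$ is $(\gamma-1)$-H\"older with some constant $L$. Indeed, a unit step against the gradient shows that $\|\nabla J\|\le J(\mu^{(0)})-\inf J+L$ on $\mathcal L$. In that case $B$ depends only on $L$, $J(\mu^{(0)})$ and $\inf J$.

\subsection{The optimization subproblem and the formulation of the algorithm}

Fix a tolerance $\tau\in(0,1/2]$ and parameters
\begin{align}\label{eq:parameters}
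\delta^{(0)}\in(0,1],\qquad\kappa\in(0,1/2),\qquad\beta_1,\beta_2\in(0,1),\qquad0<\xi_1<\xi_2<1.
\end{align}
In iteration $i$, the set $M^{(i)}$ consists of all points evaluated so far. The iterate $\mu^{(i)}$ is a point of $M^{(i)}$ with the least value of $J$, and the surrogate is $\hJ^{(i)}:=s_{M^{(i)}}J$. The TR is $\{\mu\in\cP\mid c^{(i)}(\mu)\le1\}$, where
\[
c^{(i)}(\mu):=\max\big\{P_{M^{(i)}}(\mu)/\delta^{(i)},\ \|\mu-\mu^{(i)}\|\big\}.
\]

\begin{definition}(Admissible trial point)\\
A point $z$ of the TR is admissible if
\begin{gather}
\hJ^{(i)}(\mu^{(i)})-\hJ^{(i)}(z)\ge\kappa\tau\|z-\mu^{(i)}\|,\label{eq:decrease}\\
\chi_{\hJ^{(i)}}(z)\le\tau/2\quad\text{or}\quad c^{(i)}(z)\ge\beta_2.\label{eq:stop}
\end{gather}
\end{definition}

Condition \eqref{eq:stop} is the stopping rule for the subproblem in \cite{UEHH}: the point is nearly stationary for the surrogate, or it is near the boundary of the TR. For $\cP=\R^p$, condition \eqref{eq:decrease} follows by summing the Armijo inequalities of any inner descent method whose directions satisfy a uniform angle condition. Neither condition involves a new evaluation of $J$.

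\begin{lemma}(Existence of trial points)\label{lem:trial}\\
If $\chi_J(\mu^{(i)})>\tau$, projected gradient descent with backtracking on $\hJ^{(i)}$ finds an admissible point in finitely many steps. No admissible point belongs to $M^{(i)}$.
\end{lemma}

\begin{proof}
We drop the index $i$. Suppose that $y\in\cP$ violates \eqref{eq:stop}, as $y=\mu$ does. For $t\in(0,1]$ put $y_t:=\Pi_\cP(y-t\nabla\hJ(y))$. The basic properties of the projection \cite{CM} give $t\chi_{\hJ}(y)\le\|y-y_t\|\le t\|\nabla\hJ(y)\|$ and
\[
\nabla\hJ(y)\cdot(y-y_t)\ge\|y-y_t\|^2/t\ge(\tau/2)\|y-y_t\|.
\]
The gradient $\nabla\hJ$ is bounded, and $\nabla\hJ$ and $c$ are uniformly continuous. Hence there is $t_0\in(0,1]$, independent of $y$, such that all $t\le t_0$ satisfy
\[
c(y_t)\le1,\qquad\hJ(y)-\hJ(y_t)\ge\kappa\tau\|y-y_t\|.
\]
Starting from $t=1$, halve $t$ until both inequalities hold, and move to $y_t$. Each move lowers the bounded function $\hJ$ by at least $\kappa\tau^2t_0/4$. So \eqref{eq:stop} holds after finitely many moves, and \eqref{eq:decrease} follows from the triangle inequality.

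An admissible $z$ differs from $\mu$ by \eqref{eq:stop}. Therefore $\hJ(z)<\hJ(\mu)=\min_M\hJ$, and $z\notin M$.
\end{proof}

\begin{algorithm}[ht]
\caption{Norm-free Hermite kernel trust-region algorithm}\label{alg}
\KwIn{Objective $J$, initial point $\mu^{(0)}$, tolerance $\tau$, parameters \eqref{eq:parameters}.}
Evaluate $J$ and $\nabla J$ at $\mu^{(0)}$. If $\chi_J(\mu^{(0)})\le\tau$, return $\mu^{(0)}$. Set $M^{(0)}:=\{\mu^{(0)}\}$.\\
\For{$i=0,1,2,\dots$}{
Compute any admissible trial point $z^{(i)}$.\\
Evaluate $J$ and $\nabla J$ at $z^{(i)}$. If $\chi_J(z^{(i)})\le\tau$, return $z^{(i)}$.\\
Set $\rho^{(i)}:=\big(J(\mu^{(i)})-J(z^{(i)})\big)\big/\big(\hJ^{(i)}(\mu^{(i)})-\hJ^{(i)}(z^{(i)})\big)$.\\
Set $\delta^{(i+1)}:=\min\{1,\delta^{(i)}/\beta_1\}$ if $\rho^{(i)}\ge\xi_2$, $\delta^{(i+1)}:=\beta_1\delta^{(i)}$ if $\rho^{(i)}<\xi_1$, and $\delta^{(i+1)}:=\delta^{(i)}$ otherwise.\\
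Set $\mu^{(i+1)}:=z^{(i)}$ if $J(z^{(i)})<J(\mu^{(i)})$, and $\mu^{(i+1)}:=\mu^{(i)}$ otherwise.\\
Set $M^{(i+1)}:=M^{(i)}\cup\{z^{(i)}\}$.
}
\end{algorithm}

Algorithm \ref{alg} takes the surrogate, the Power function constraint and the radius update from \cite{UEHH}. It differs from the original in three respects. The factor $\|J\|_{\Hk}/\hJ^{(i)}$ is removed from the constraint. The acceptance tests, which use $\|J\|_{\Hk}$, are replaced by a comparison of function values. Finally, the step length and the radius are capped at one.

\subsection{Convergence analysis}

\begin{theorem}(Dimension-free evaluation complexity)\label{thm:main}\\
Let Assumption \ref{ass} hold, let $1<\nu<\gamma+1$, and put
\[
a:=\min\{\nu,2\}-1-\max\{\nu-\gamma,0\}\in(0,b].
\]
For every choice of admissible trial points, Algorithm \ref{alg} returns a point with $\chi_J\le\tau$ after at most
\[
C\,\tau^{-1-1/a}\big(\log(1/\tau)\big)^{(\nu+2)/(2a)}
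\]
evaluations of $J$ and $\nabla J$. The constant $C$ depends only on $\nu,\gamma,\varepsilon,B$ and the parameters \eqref{eq:parameters}. In particular, it is independent of $p$ and $\cP$.
\end{theorem}

The proof uses no bound on the Hessian of the surrogate. Points can cluster only if the surrogate makes errors at short distances, and such errors force its norm to grow. Theorem \ref{thm:norm} in turn limits the norm in terms of the clustering. When $a>0$ the two estimates are compatible only if most points are well separated.

\begin{proof}
The constants $c,C>0$ depend only on the quantities listed in the theorem. Suppose that the iterations $i=0,\dots,N-1$ are completed without returning, where $N\ge1$. For these $i$ define
\[
q_i:=\dist(z^{(i)},M^{(i)}),\qquad P_i:=P_{M^{(i)}}(z^{(i)}),\qquad g_i:=\hJ^{(i+1)}-\hJ^{(i)},\qquad e_i:=\|g_i\|_{\Hk}^2.
\]
By Lemma \ref{lem:trial}, $0<q_i\le\|z^{(i)}-\mu^{(i)}\|\le1$. We also put
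\[
\Lambda:=\log\frac{2eN}{\min_iq_i},\qquad S:=\sum_{i<N}q_i^{-2b},\qquad u_i:=\Big(\frac{\Lambda}{(\delta^{(i)})^2}\Big)^{b/(1+b)},\qquad U:=\sum_{i\le N}u_i.
\]
Since $g_i\in\mathcal Z_{M^{(i)}}$ is orthogonal to $\hJ^{(i)}$, we have $\sum_{i<N}e_i\le E:=\|\hJ^{(N)}\|_{\Hk}^2$. At $z^{(i)}$, the value and gradient of $g_i$ are those of $J-\hJ^{(i)}$. Lemma \ref{lem:power} and the definition of the Power function give
\begin{align}\label{eq:local}
P_i^2\le C\Lambda q_i^{2+2b},\qquad|g_i(z^{(i)})|^2\le P_i^2e_i,\qquad\|\nabla g_i(z^{(i)})\|^2\le C\Lambda q_i^{2b}e_i.
\end{align}

\emph{Step 1: Clustering forces the norm to grow.} By \eqref{eq:stop}, every iteration falls into at least one of four cases.
\begin{enumerate}[label=\roman*)]
\item $\rho^{(i)}<\xi_2$. By \eqref{eq:decrease},
\[
g_i(z^{(i)})=(1-\rho^{(i)})\big(\hJ^{(i)}(\mu^{(i)})-\hJ^{(i)}(z^{(i)})\big)\ge c\tau q_i,
\]
so $q_i^2/P_i^2\le Ce_i/\tau^2$. The first inequality in \eqref{eq:local} and $P_i\le\delta^{(i)}$ give
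\[
q_i^{-2b}\le C\Lambda\frac{q_i^2}{P_i^2},\qquad u_i\le\frac{\Lambda}{P_i^2}\Big(\frac{P_i^2}{\Lambda}\Big)^{1/(1+b)}\le C\Lambda\frac{q_i^2}{P_i^2}.
\]
Hence $q_i^{-2b}+u_i\le C\Lambda e_i/\tau^2$.
\item $\chi_{\hJ^{(i)}}(z^{(i)})\le\tau/2$. As $\chi_J(z^{(i)})>\tau$, inequality \eqref{eq:chi} gives $\|\nabla g_i(z^{(i)})\|\ge\tau/2$. Hence $q_i^{-2b}\le C\Lambda e_i/\tau^2$.
\item $P_i\ge\beta_2\delta^{(i)}$. Then \eqref{eq:local} gives $q_i^{-2b}\le Cu_i$.
\item $\rho^{(i)}\ge\xi_2$ and $\|z^{(i)}-\mu^{(i)}\|\ge\beta_2$. Then $J(z^{(i)})\le\min_{M^{(i)}}J-c\tau$ by \eqref{eq:decrease}. The segment from $z^{(i)}$ to its nearest point in $M^{(i)}$ stays within distance $2$ of $\mathcal L$, so $\|\nabla J\|\le C$ on it. Hence $q_i\ge c\tau$ and $q_i^{-2b}\le C/\tau^2$.
\end{enumerate}
Let $\vartheta:=\beta_1^{2b/(1+b)}<1$. If $\rho^{(i)}\ge\xi_2$, then $u_{i+1}\le\vartheta u_i+\Lambda$. Otherwise case i) applies and $u_{i+1}\le u_i/\vartheta\le C\Lambda e_i/\tau^2$. Summing over $i$ and using $u_0\le C\Lambda$, we obtain $(1-\vartheta)U\le C\Lambda(N+E/\tau^2)$. Together with the four cases, this proves
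\begin{align}\label{eq:step1}
S+U\le C\Lambda\tau^{-2}(N+E).
\end{align}

\emph{Step 2: The norm is limited by the clustering.} Let $X:=M^{(N)}$. Every point of $X$ is within distance $1$ of $\mathcal L$, so $\|J\|_{\gamma,X}\le C$. Every point also has another point of $X$ within distance $1$, so $d_X$ is the distance to the nearest neighbor. We claim that for $t>0$,
\begin{align}\label{eq:count}
\#\{x\in X\mid d_X(x)\le t\}\le2\,\#\{i<N\mid q_i\le2t\}.
\end{align}
Consider those points counted on the left that are not of the form $z^{(i)}$ with $q_i\le2t$. Each is more than $2t$ away from all earlier points, so they are more than $2t$ apart. Their nearest neighbors are therefore distinct and were added later, and each of these neighbors is some $z^{(j)}$ with $q_j\le t$. This proves \eqref{eq:count}.

Since $\Psi$ is nonincreasing, \eqref{eq:count} gives $\sum_x\Psi(d_X(x))\le2\sum_i\Psi(q_i/2)$. Moreover $\Psi(q_i/2)\le C\Lambda q_i^{-2(b-a)}$ and $\log(2N+2)\le\Lambda$. Theorem \ref{thm:norm}, the bound $q_i\le1$ and Jensen's inequality yield
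\begin{align}\label{eq:step2}
N+E\le C\Lambda^{\nu+1}\sum_{i<N}q_i^{-2(b-a)}\le C\Lambda^{\nu+1}N(S/N)^{1-a/b}.
\end{align}

\emph{Step 3: Most points are separated.} Define $\bar q:=(\tau^2/\Lambda^{\nu+2})^{1/(2a)}$. Inequalities \eqref{eq:step1} and \eqref{eq:step2} give $(S/N)^{a/b}\le C\bar q^{\,-2a}$. Inserting this into the same two inequalities, we get
\begin{align}\label{eq:step3}
S+U\le CN\bar q^{\,-2b}.
\end{align}
In particular, for a suitable $c$, at most $N/4$ indices satisfy $q_i<c\bar q$. Next, $(\min_iq_i)^{-2b}\le S$. Taking logarithms in \eqref{eq:step3} gives $\Lambda\le C\log(N/\tau)+C\log\Lambda$. Using also $u_N\le U$, we conclude that
\begin{align}\label{eq:logs}
\Lambda+\log(1/\delta^{(N)})\le C\log(N/\tau).
\end{align}

\emph{Step 4: Counting the iterations.} Let $N_+$ be the number of iterations with $\rho^{(i)}\ge\xi_1$. The radius update implies $\delta^{(N)}\le\beta_1^{N-2N_+}$, so $N\le2N_++C\log(N/\tau)$ by \eqref{eq:logs}. An iteration with $\rho^{(i)}\ge\xi_1$ lowers $J$ by at least $\xi_1\kappa\tau q_i$, and the total decrease is at most $2B$. Step 3 therefore gives $N_+\le N/4+C/(\tau\bar q)$. Combining these bounds with \eqref{eq:logs},
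\[
N\le C\,\tau^{-1-1/a}\big(\log(N/\tau)\big)^{(\nu+2)/(2a)}.
\]
This forces $\log N\le C\log(1/\tau)$, and the theorem follows.
\end{proof}

Table \ref{tab} lists the main cases. The algorithm uses neither $\gamma$ nor $B$, so a single method with $\nu=2$ covers all H\"older gradients. Its exponent $1+1/\alpha$ is that of universal first-order regularization methods \cite{CartisGT}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l||l|}
\hline
$\nu$&objective&evaluations, up to a constant\\
\hline\hline
$2$&Lipschitz gradient&$\tau^{-2}\log^{2}(1/\tau)$\\
\hline
$2$&$\alpha$-H\"older gradient, $0<\alpha<1$&$\tau^{-1-1/\alpha}\log^{2/\alpha}(1/\tau)$\\
\hline
$3/2$&Lipschitz gradient&$\tau^{-3}\log^{7/2}(1/\tau)$\\
\hline
$5/2$&Lipschitz gradient&$\tau^{-3}\log^{9/2}(1/\tau)$\\
\hline
$5/2$&$1/2$-H\"older Hessian&$\tau^{-2}\log^{9/4}(1/\tau)$\\
\hline
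\end{tabular}
\caption{Instances of Theorem \ref{thm:main}. All constants are independent of $p$.}\label{tab}
\end{table}

The first row is optimal up to the logarithm. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that, in sufficiently high dimension, every algorithm needs at least $cL\Delta\tau^{-2}$ evaluations to reach $\|\nabla J\|\le\tau$ for some $J$ with $L$-Lipschitz gradient and $J(0)-\inf J\le\Delta$. Here $c>0$ is an absolute constant.

Lemma \ref{lem:power} and Theorem \ref{thm:norm} remain true, with other constants, if the norm of $\Hk$ is replaced by an equivalent one. The Wendland kernel of second order used in \cite{UEHH} has the same native space as the Mat\'ern kernel with $\nu=5/2$ \cite[Theorem 10.35]{Wen}. The last two rows therefore hold for it as well, with constants that may depend on $p$.

\section{Extremal examples}\label{sec:examples}

In this section $\Omega=\R^p$. Fix a smooth function $\eta:\R\to\R$ that equals $1$ near $0$ and vanishes on $[1/5,\infty)$. Each derivative of $\eta(\|\cdot\|^2)$ is bounded in operator norm, independently of $p$. Recall from \eqref{eq:dual} that enlarging $X$ cannot decrease $\|s_Xf\|_{\Hk}$.

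\subsection{The logarithm and the separation are necessary}

\begin{theorem}(Matching lower bound)\label{thm:code}\\
Let $\nu>1$ and $\gamma\in(1,3)$. There are $c,C>0$, depending only on $\nu,\gamma,\varepsilon$, with the following property. For every sufficiently large power of two $n$ and every $q\in(0,1]$ there are $p$, a set $X\subset\R^p$ of $n$ points with $d_X\equiv q$, and a function $f$ with $\|f\|_{\gamma,\R^p}\le C$, such that
\[
\|s_Xf\|_{\Hk}^2\ge c\,n(\log n)^\nu q^{2\gamma-2\nu}.
\]
\end{theorem}

\begin{proof}
Let $n=2^\ell$ and $p=10\ell$. By the Gilbert--Varshamov bound \cite{MS} there is a linear code $\mathcal C\subset\{0,1\}^p$ with $n$ words and minimum Hamming distance $d\ge p/4$. Let $X:=(q/\sqrt d)\,\mathcal C$, and identify its points with the code words. For $v\in\{0,1\}^p$ put $\lambda_v(g):=\sum_{x\in X}(-1)^{v\cdot x}g(x)$.

Write $|x|$ for the Hamming weight and $\vartheta:=e^{-q^2/(dt)}$. Poisson summation on $\{0,1\}^p$ gives
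\[
m_t(v):=\frac{\|\lambda_v\|_t^2}{n}=\sum_{x\in\mathcal C}(-1)^{v\cdot x}\vartheta^{|x|}=\frac1{|\mathcal C^\perp|}\sum_{z\in v+\mathcal C^\perp}(1+\vartheta)^{p-|z|}(1-\vartheta)^{|z|}.
\]
Let $t_0:=2^{102}q^2/p$. The numbers $m_t(v)$ are nonnegative and have mean $1$ over $v$. So at least half of all $v$ satisfy
\[
\int_0^{t_0}m_t(v)w(t)\,dt\le2\int_0^{t_0}w(t)\,dt\le Ct_0^\nu.
\]
A Hamming ball of radius $p/100$ has at most $2^{0.081p}$ elements. Hence the proportion of $v$ within that distance of $\mathcal C^\perp$ is at most $2^{-0.019p}$. Since $1-\vartheta\le4q^2/(pt)$, every other $v$ satisfies $m_t(v)\le(t_0/t)^{p/100}$ for $t\ge t_0$.

For large $p$, some $v$ has both properties, and then $\|\lambda_v\|_k^2\le Cn(q^2/p)^\nu$. Take
\[
f:=q^\gamma\sum_{x\in X}(-1)^{v\cdot x}\,\eta(\|\cdot-x\|^2/q^2).
\]
The summands have disjoint supports, so $\|D^jf\|\le Cq^{\gamma-j}$ for $j\le3$, and thus $\|f\|_{\gamma,\R^p}\le C$. Since $\lambda_v(f)=nq^\gamma$, the claim follows from \eqref{eq:dual}.
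\end{proof}

For $1<\nu<\gamma<3$, Theorems \ref{thm:norm} and \ref{thm:code} with $q=1$ show that
\[
\sup\big\{\|s_Xf\|_{\Hk}^2\ \big|\ p\ge1,\ \#X=n,\ \|f\|_{\gamma,\R^p}\le1\big\}\asymp n(\log n)^\nu\qquad(n\to\infty).
\]
For $\gamma<\nu$ the power of $d_X$ in Theorem \ref{thm:norm} is exact, and this supremum is infinite for large $n$.

\subsection{The threshold $\nu=3$}

One might expect a smoother kernel to behave in the same way on smoother functions. This is false.

\begin{theorem}(Polynomial loss for $\nu>3$)\label{thm:three}\\
Let $\nu>3$. There are constants $C_0,C_1,\dots$ such that, for infinitely many $n$, there are $p$, a set $X\subset\R^p$ of $n$ points and $f\in C_c^\infty(\R^p)$ with
\[
\sup_{x\in\R^p}\|D^jf(x)\|\le C_j\quad\text{for all }j\ge0,\qquad\|s_Xf\|_{\Hk}^2\ge n^{7/6}.
\]
\end{theorem}

\begin{proof}
Let $e_0,e_1$ be the standard basis of $\R^2$ and
\[
W:=e_1\otimes e_0\otimes e_0+e_0\otimes e_1\otimes e_0+e_0\otimes e_0\otimes e_1.
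\]
Its $\ell$-th Kronecker power $W_\ell$ is a symmetric trilinear form on $\R^p$, $p=2^\ell$. Its squared Frobenius norm is $\|W_\ell\|_F^2=3^\ell$, and its contraction $\sum_jW_\ell(e_j,e_j,\cdot)$ is a unit vector. We need two further properties. Both are known \cite{Bini,CCDJW,ZCH}, and we include the short proofs.

First, $\|W_\ell\|\le(2/\sqrt3)^\ell$. A symmetric form on a Euclidean space attains its norm on the diagonal, so $\|W\|=\max\{3s^2t\mid s^2+t^2=1\}=2/\sqrt3$. Split vectors $x,y,z\in\R^{2^\ell}$ into two blocks each. As $W$ has nonnegative entries,
\[
|W_\ell(x,y,z)|\le\|W_{\ell-1}\|\sum_{i,j,l}W_{ijl}\|x_i\|\|y_j\|\|z_l\|\le\|W_{\ell-1}\|\,\|W\|\,\|x\|\|y\|\|z\|.
\]

Second, $W_\ell=\sum_{j=1}^Nc_jv_j^{\otimes3}$ with $N\le(2\ell+1)2^\ell$. The $\ell$-th Kronecker power of $((e_0+te_1)^{\otimes3}-e_0^{\otimes3})/t$ is a polynomial of degree $2\ell$ in $t$ with value $W_\ell$ at $t=0$. For $t\ne0$ it is a combination of $2^\ell$ cubes. Interpolation at $2\ell+1$ nonzero values of $t$ gives the claim.

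Now put
\[
f(x):=(\sqrt3/2)^\ell\,W_\ell(x,x,x)\,\eta(\|x\|^2),\qquad\lambda_0(g):=\langle D^3g(0),W_\ell\rangle_F.
\]
By the first property the derivatives of $f$ are bounded independently of $\ell$. Also $\lambda_0(f)=6(\sqrt3/2)^\ell3^\ell$. By \eqref{eq:matern}, $k(x,y)=\mathbb E\,e^{\mathrm i\omega\cdot(x-y)}$ with $\omega=\sqrt{2/t}\,\xi$, where $t$ has density $w$ and $\xi$ is an independent standard normal vector. Since $\nu>3$, we have $\mathbb E\,t^{-3}<\infty$, and Wick's formula gives
\[
\mathbb E\,W_\ell(\omega,\omega,\omega)^2=\mathbb E(2/t)^3\,(6\cdot3^\ell+9)\le C3^\ell.
\]
We approximate $\lambda_0$ by third differences,
\[
\lambda_h(g):=h^{-3}\sum_{j=1}^Nc_j\big(g(3hv_j)-3g(2hv_j)+3g(hv_j)-g(0)\big).
\]
This is a data functional on a set $X$ that we may take to have $n=4(2\ell+1)2^\ell$ points. As $h\to0$ we have $\lambda_h(f)\to\lambda_0(f)$. By dominated convergence,
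\[
\|\lambda_h\|_k^2=\mathbb E\Big|\sum_jc_j\Big(\frac{e^{\mathrm ih\omega\cdot v_j}-1}{h}\Big)^3\Big|^2\longrightarrow\mathbb E\,W_\ell(\omega,\omega,\omega)^2.
\]
For small $h$, \eqref{eq:dual} therefore gives $\|s_Xf\|_{\Hk}^2\ge c(9/4)^\ell$. This exceeds $n^{7/6}$ for large $\ell$, because $\log_2(9/4)>7/6$.
\end{proof}

The same proof applies to the Gaussian kernel, for which $t$ is constant.

\section{Conclusion and outlook}\label{sec:conclusion}

A TR defined by the Power function needs neither a native objective nor an estimate of its norm. With Mat\'ern kernels, the method may interpolate all of its data exactly and still has a polynomial evaluation bound that is independent of the dimension. For $\nu=2$ this bound is optimal on functions with Lipschitz gradient, up to a logarithmic factor. The underlying reason is that the native norm of the interpolant grows slowly enough for the Power function to control the errors in the mean.

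The results concern evaluation counts in exact arithmetic. They do not address the cost or the conditioning of the interpolation systems. We do not know whether the exponent $3$ in Table \ref{tab} is attained, or whether nearly linear growth of the squared norm persists at $\nu=3$. Theorem \ref{thm:three} shows that the norm estimate fails for smoother kernels, but it does not show that the algorithm fails. In particular, convergence with the Gaussian kernel for objectives outside its native space is not settled here.

\appendix
\section{Proof of Theorem \ref{thm:norm}}\label{app}

We split the data of $f$ into dyadic scales and write each piece as the quadratic form of a bounded operator in Gaussian features. Values and gradients at $n$ points see only a part of that operator of rank at most $2n$. This is why $n$ appears in the estimate and $p$ does not.

\subsection{Quadratic forms in Gaussian features}

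A map $\Phi$ from $\R^p$ to a real Hilbert space is a \emph{feature map of width} $s$ if
\[
\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/(2s^2)}.
\]
Such maps are smooth. The tensor product of feature maps of widths $s_1$ and $s_2$ has the width $s$ given by $s^{-2}=s_1^{-2}+s_2^{-2}$. Two feature maps of equal width differ by an isometry between their closed spans. A quadratic form $\langle\Phi(\cdot),T\Phi(\cdot)\rangle$ in one of them can thus be written in the other without increasing $\|T\|$.

We use two examples. The square root of the density of $\mathcal N(x,\sigma^2I)$, as an element of $L^2(\R^p)$, has width $2\sigma$. Next, let
\[
\mathbf e(u):=e^{-\|u\|^2/2}\bigoplus_{j\ge0}\frac{u^{\otimes j}}{\sqrt{j!}}\ \in\ \mathcal F:=\bigoplus_{j\ge0}(\R^p)^{\otimes j}.
\]
Then $x\mapsto\mathbf e((x-y)/s)$ has width $s$ for every fixed $y$.

\begin{lemma}(Compression)\label{lem:compress}\\
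Let $\Phi$ have width $\sqrt t$, let $T$ be bounded and self-adjoint, and put $F:=\langle\Phi(\cdot),T\Phi(\cdot)\rangle$. Let $X$ have $n$ points, and let the points of $Y\subseteq X$ have mutual distances at least $\sqrt{2t\log2n}$. Then every data functional $\lambda$ on $X$ satisfies
\[
|\lambda(F)|^2\le4\Big(\#(X\setminus Y)\,\|T\|^2+2\sum_{x\in Y}\|T\Phi(x)\|^2\Big)\|\lambda\|_t^2.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto the span of $\Phi(X)$, and put $T':=TQ+QT(I-Q)$. Then $T-T'=(I-Q)T(I-Q)$. The quadratic form of this difference vanishes on $X$ together with its gradient, because $(I-Q)\Phi=0$ on $X$. Hence
\[
\lambda(F)=\langle T',\lambda(\Phi\otimes\Phi)\rangle_\HS
\]
in the Hilbert--Schmidt inner product. Since $\langle\Phi(x),\Phi(y)\rangle^2=G_t(x,y)$, we have $\|\lambda(\Phi\otimes\Phi)\|_\HS=\|\lambda\|_t$. Moreover $\|T'\|_\HS\le2\|TQ\|_\HS$.

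Write $Q=Q_Y+Q'$, where $Q_Y$ projects onto the span of $\Phi(Y)$. Then $Q'$ is a projection of rank at most $\#(X\setminus Y)$. The Gram matrix of $\Phi(Y)$ has unit diagonal and off-diagonal entries at most $1/(2n)$, so its eigenvalues are at least $1/2$. Consequently $Q_Y\preceq2\sum_{x\in Y}\Phi(x)\otimes\Phi(x)$. The claim follows from $\|TQ\|_\HS^2=\|TQ_Y\|_\HS^2+\|TQ'\|_\HS^2$.
\end{proof}

For an integer $R\ge2$ we use the cutoff $\psi(v):=e^{-v}\sum_{j<R}v^j/j!$. The entire function $1-\psi$ vanishes to order $R$ at $0$, and
\begin{align}\label{eq:psi}
|1-\psi(v)|\le e^{|v|}\sum_{j\ge R}\frac{|v|^j}{j!}\le2^{-R}e^{3|v|}\qquad(v\in\mathbb C).
\end{align}

\begin{lemma}(Truncated quadratic polynomials)\label{lem:quadratic}\\
Let $q$ be a polynomial of degree at most two, $y\in\R^p$ and $s>0$. In every feature map of width $s$, the function $q\,\psi(\|\cdot-y\|^2/s^2)$ is the quadratic form of a self-adjoint operator of norm at most $\sum_{j=0}^2(s\sqrt R)^j\|D^jq(y)\|$.
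\end{lemma}

\begin{proof}
It suffices to use the map $\mathbf e(u)$ with $u=(x-y)/s$. Write $q=q_0+v\cdot u+u^TAu$ with $A$ symmetric. Let $\Pi$ be the projection of $\mathcal F$ onto the degrees $j<R$. Define $V:\mathcal F\to\R^p\otimes\mathcal F$ as follows. For $1\le j\le R$ it multiplies the component of degree $j$ by $\sqrt j$ and regards it as an element of $\R^p\otimes(\R^p)^{\otimes(j-1)}$. It annihilates all other components. Then
\[
\|V\|=\sqrt R,\qquad V\mathbf e(u)=u\otimes\Pi\mathbf e(u),\qquad\|\Pi\mathbf e(u)\|^2=\psi(\|u\|^2).
\]
The symmetric part of $q_0\Pi+(v^T\otimes I)V+V^*(A\otimes I)V$ has the required quadratic form. Its norm is at most $|q_0|+\sqrt R\|v\|+R\|A\|$.
\end{proof}

\subsection{The multiscale decomposition}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
We may assume $\|f\|_{\gamma,X}\le1$. Put $R:=\lceil K\log2n\rceil$, where $K=K(\gamma)\ge100$ is fixed in Step 2. In Steps 1 and 2, the constants $C$ depend only on $\gamma$ and not on $K$. For $m\ge-1$ let
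\[
h_m:=2^{-m},\qquad\sigma_m:=h_m/\sqrt R.
\]
For a real polynomial $q$ of degree at most two, put $|q|_{m,y}:=\sum_{j=0}^2h_m^j\|D^jq(y)\|$. Then
\begin{align}\label{eq:poly}
|q(\zeta)|\le(1+\|\zeta-y\|/h_m)^2\,|q|_{m,y}\qquad(\zeta\in\mathbb C^p).
\end{align}

\emph{Step 1: Construction.} Let $\mathcal V_y$, $y\in X$, be the Voronoi cells of $X$. With a standard normal vector $\xi$, define
\[
\pi_y^m(x):=\mathbb P(x+\sigma_m\xi\in\mathcal V_y).
\]
These functions sum to $1$ over $y\in X$. For $x,y\in X$, the Gaussian tail bound in the direction $y-x$ gives
\begin{align}\label{eq:tail}
\pi_y^m(x)\le e^{-\|x-y\|^2/(8\sigma_m^2)}.
\end{align}
The formula $\pi_y^m(x+\sigma_mv)=\mathbb E[1_{\mathcal V_y}(x+\sigma_m\xi)\,e^{v\cdot\xi-v\cdot v/2}]$ extends $\pi_y^m$ to an entire function, where the dot product is extended bilinearly. We have $\mathbb E|e^{v\cdot\xi-v\cdot v/2}|^2=e^{\|v\|^2}$, so the Cauchy--Schwarz inequality yields
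\begin{align}\label{eq:complextail}
|\pi_y^m(\zeta)|\le e^2\,e^{-\|x-y\|^2/(16\sigma_m^2)}\qquad(x,y\in X,\ \zeta\in\mathbb C^p,\ \|\zeta-x\|\le2\sigma_m).
\end{align}

We define polynomials $L_y^m$ of degree at most two by recursion. Let $L_y^{-1}:=0$, and let $L_y^0$ be the Taylor polynomial of $f$ of degree $r$ at $y$. Put
\[
f_m:=\sum_{y\in X}\pi_y^mL_y^m,\qquad q_{yz}^m:=L_y^m-L_z^{m-1}.
\]
Then $f_{-1}=0$, and $f_m-f_{m-1}=\sum_{y,z}\pi_y^m\pi_z^{m-1}q_{yz}^m$ for $m\ge0$. We split this difference into a truncated part and an error,
\begin{align}\label{eq:split}
F_m:=\sum_{\|y-z\|\le h_m}\pi_y^m\,\pi_z^{m-1}\,q_{yz}^m\;\psi\Big(\frac{\|\cdot-y\|^2}{(30\sigma_m)^2}\Big),\qquad E_m:=f_m-f_{m-1}-F_m.
\end{align}
The error is passed on to the next level. With $U_y^m$ the second-order Taylor polynomial of $E_m$ at $y$, we set $L_y^{m+1}:=L_y^m+U_y^m$.

\emph{Step 2: The errors do not accumulate.} We claim that, for $K$ large,
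\begin{align}\label{eq:induction}
|q_{yz}^m|_{m,y}\le4h_m^\gamma(1+\|y-z\|/h_m)^3\qquad(y,z\in X,\ m\ge0).
\end{align}
For $m=0$ the left-hand side is at most $3$.

Suppose that \eqref{eq:induction} holds at level $m$. We estimate the entire extension of $E_m$ at a point $\zeta\in\mathbb C^p$ with $\|\zeta-x\|\le2\sigma_m$, where $x\in X$. The term of $E_m$ with indices $y,z$ is $\pi_y^m\pi_z^{m-1}q_{yz}^m$ times a factor, which is $1-\psi(v)$ if $\|y-z\|\le h_m$ and $1$ otherwise. Here $v=(\zeta-y)\cdot(\zeta-y)/(30\sigma_m)^2$. Put
\[
\Delta^2:=(\|x-y\|^2+\|x-z\|^2)/\sigma_m^2.
\]
By \eqref{eq:complextail}, \eqref{eq:poly} and \eqref{eq:induction},
\[
|\pi_y^m(\zeta)\pi_z^{m-1}(\zeta)|\le Ce^{-\Delta^2/64},\qquad|q_{yz}^m(\zeta)|\le Ch_m^\gamma(1+\Delta)^5.
\]
The remaining factor is at most $e^{1-R/300+\Delta^2/150}$ in modulus. In the first case this follows from \eqref{eq:psi} and $3|v|\le1+\Delta^2/150$. In the second it follows from $\Delta^2\ge R/2$. Since $1/64>2/150$, the whole term is at most
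\[
Ch_m^\gamma\,e^{-R/300}\,e^{-\Delta^2/150}.
\]
We sum the $n^2$ terms and apply Cauchy's estimates on complex lines, followed by polarization. With $\theta:=Cn^2e^{-R/300}$ this gives
\begin{align}\label{eq:error1}
\sigma_m^j\|D^jE_m(x')\|\le\theta h_m^\gamma\qquad(x'\in\R^p,\ \dist(x',X)\le\sigma_m,\ j\le3).
\end{align}
The term with $y=z=x$ vanishes to order $2R$ at $x$. All other terms have $\Delta\ge d_X(x)/h_m$. Therefore also
\begin{align}\label{eq:error2}
\sigma_m^j\|D^jE_m(x)\|\le\theta h_m^\gamma\,e^{-d_X(x)^2/(150h_m^2)}\qquad(x\in X,\ j\le2).
\end{align}
From \eqref{eq:error1} we obtain
\begin{align}\label{eq:whitney}
\|D^j(U_y^m-U_z^m)(y)\|\le C\theta h_m^\gamma\sigma_m^{-3}\|y-z\|^{3-j}\qquad(y,z\in X,\ j\le2).
\end{align}
For $\|y-z\|\le\sigma_m$ this is Taylor's theorem. For $\|y-z\|>\sigma_m$ it follows by bounding the two polynomials separately.

Now let $m\ge1$ and assume \eqref{eq:induction} at all lower levels. We have
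\[
q_{yz}^m=(L_y^0-L_z^0)+U_y^{m-1}+\sum_{i=0}^{m-2}(U_y^i-U_z^i).
\]
Taylor's theorem on the convex set $\Omega$ gives $|L_y^0-L_z^0|_{m,y}\le3(h_m+\|y-z\|)^\gamma$. By \eqref{eq:error1}, $|U_y^{m-1}|_{m,y}\le C\theta Rh_m^\gamma$. By \eqref{eq:whitney} and $\gamma<3$,
\[
\sum_{i=0}^{m-2}|U_y^i-U_z^i|_{m,y}\le C\theta R^{3/2}(h_m+\|y-z\|)^3\sum_{i=0}^{m-2}h_i^{\gamma-3}\le C\theta R^{3/2}h_m^\gamma(1+\|y-z\|/h_m)^3.
\]
So \eqref{eq:induction} holds at level $m$ with the constant $3+C\theta R^{3/2}$. As $K\to\infty$, the quantity $\theta R^{3/2}$ tends to zero uniformly in $n$. We fix $K$ such that $C\theta R^{3/2}\le1$. This closes the induction.

\emph{Step 3: The pieces reproduce the data.} By \eqref{eq:split}, $\sum_{i\le m}F_i=f_m-\sum_{i\le m}E_i$. At $x\in X$, the function $f+\sum_{i\le m}E_i$ has the same value and gradient as $L_x^{m+1}$. Hence $\sum_{i\le m}F_i-f$ has the same value and gradient at $x$ as
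\[
f_m-L_x^{m+1}=-\sum_{z\in X}\pi_z^m\,q_{xz}^{m+1}.
\]
By \eqref{eq:poly}, \eqref{eq:complextail} and \eqref{eq:induction}, this function is at most $Cnh_m^\gamma$ in modulus on the complex ball of radius $\sigma_m$ about $x$. Since $\gamma>1$, its value and gradient at $x$ tend to zero as $m\to\infty$. Every data functional on $X$ therefore satisfies
\begin{align}\label{eq:series}
\lambda(f)=\sum_{m\ge0}\lambda(F_m).
\end{align}

\emph{Step 4: The cost of one piece.} Fix $m\ge0$ and $0<t\le\sigma_m^2$. Let $\varphi_m(x)$ be the square root of the density of $\mathcal N(x,\sigma_m^2I)$. Since $\frac14+\frac1{16}+\frac1{900}<1$, there is $s>0$ such that
\[
\Phi(x):=\varphi_m(x)\otimes\varphi_{m-1}(x)\otimes\mathbf e\big(x/(30\sigma_m)\big)\otimes\mathbf e(x/s)
\]
has width $\sqrt t$. For $\|y-z\|\le h_m$, let $T_{yz}$ be the operator on the third factor that Lemma \ref{lem:quadratic} assigns to $q_{yz}^m$, with center $y$ and width $30\sigma_m$. For the other pairs let $T_{yz}:=0$. By \eqref{eq:induction}, the nonzero operators satisfy
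\[
\|T_{yz}\|\le900\,|q_{yz}^m|_{m,y}\le Ch_m^\gamma.
\]
Letting indicator functions act by multiplication on $L^2(\R^p)$, put
\[
T:=\sum_{y,z\in X}1_{\mathcal V_y}\otimes1_{\mathcal V_z}\otimes T_{yz}\otimes I.
\]
Then $F_m=\langle\Phi(\cdot),T\Phi(\cdot)\rangle$. The operator $T$ is block diagonal, so
\[
\|T\|\le Ch_m^\gamma,\qquad\|T\Phi(x)\|^2\le\sum_{y,z}\pi_y^m(x)\pi_z^{m-1}(x)\|T_{yz}\|^2.
\]

Let $Y:=\{x\in X\mid d_X(x)>h_m\}$, which is empty for $m=0$. It satisfies the separation hypothesis of Lemma \ref{lem:compress}, because $h_m^2\ge Rt$. Let $x\in Y$ and $d:=d_X(x)$. Since $q_{xx}^m=U_x^{m-1}$, estimate \eqref{eq:error2} gives $\|T_{xx}\|\le Ch_m^\gamma e^{-d^2/(600h_m^2)}$. By \eqref{eq:tail} and $K\ge100$, the pairs $(y,z)\ne(x,x)$ have total weight at most
\[
2n\,e^{-Rd^2/(32h_m^2)}\le e^{-d^2/h_m^2}.
\]
Lemma \ref{lem:compress} now yields
\begin{align}\label{eq:piece}
|\lambda(F_m)|^2\le CA_m\|\lambda\|_t^2\quad(0<t\le\sigma_m^2),\qquad A_m:=h_m^{2\gamma}\sum_{x\in X}e^{-d_X(x)^2/(300h_m^2)}.
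\end{align}

\emph{Step 5: Summation over the scales.} From here on the constants also depend on $\nu$ and $\varepsilon$. The intervals $I_m:=(\sigma_{m+1}^2,\sigma_m^2]\subset(0,1]$ are disjoint, and $\int_{I_m}w\ge c\sigma_m^{2\nu}$. Integrating \eqref{eq:piece} over $I_m$ gives
\[
|\lambda(F_m)|^2\le CA_m\sigma_m^{-2\nu}\int_{I_m}\|\lambda\|_t^2\,w(t)\,dt.
\]
By \eqref{eq:series}, the Cauchy--Schwarz inequality and \eqref{eq:dual},
\[
\|s_Xf\|_{\Hk}^2\le C\sum_{m\ge0}A_m\sigma_m^{-2\nu}=CR^\nu\sum_{x\in X}\sum_{m\ge0}h_m^{2\gamma-2\nu}e^{-d_X(x)^2/(300h_m^2)}.
\]
Splitting the inner sum at $h_m=d_X(x)$ shows that it is at most $C\Psi(d_X(x))$. Since $R\le C\log2n$, the proof is complete.
\end{proof}

\end{document}
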